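# Wasserstein Distributionally Robust Multivariate Regression Beyond the Lewis Ellipsoid

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *Multivariate Linear Regression (MLR)* with $K$ responses under Wasserstein *Distributionally Robust Optimization (DRO)*, with an $\ell_r$ transport cost and $1<r<2$. The relaxations of Chen and Paschalidis can overestimate the optimal worst-case loss by a factor of order $\sqrt K$. Among factors independent of the number of predictors, the best that existing tools give is $O(K^{1/2-1/s})$, where $1/r+1/s=1$. We give a deterministic polynomial-time relaxation scheme with factor $O(K^{(s-2)/s^2})$ for $r\ge 4/3$ and $O(K^{(s-2)/(4s)})$ for $r\le 4/3$. It applies to every convex Lipschitz loss whose slope set admits approximate quadratic maximization, including the $\ell_r$, Huber and quantile losses. For $4/3\le r<2$, the factor is optimal up to $O(\sqrt{\log K})$ among methods that access the loss through polynomially many oracle calls.

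## 1 Introduction

Our subject is the estimation of a coefficient matrix $B\in\mathbb R^{p\times K}$ that predicts $K$ responses from $p$ predictors. The estimate should perform well under every distribution within a given Wasserstein distance of the sample. Chen and Paschalidis [3, Theorem 2.1] (see also [4]) bounded this min-max problem by two convex programs, MLR-SR and MLR-1S, which penalize mixed norms of the coefficients. Their theorem does not quantify what the relaxation loses. We ask how small this loss can be made in polynomial time.

For convex Lipschitz losses, the worst-case loss is exactly the empirical loss plus a Lipschitz penalty [13, 17, 5]. The penalty can be hard to compute [9]. When both the loss and the transport cost are the $\ell_r$ norm, it is the $\ell_s\to\ell_s$ operator norm of a $(p+K)\times K$ matrix. For $1<r<2$, approximating this norm within any constant is NP-hard [1].

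Two approximation factors are available. Steinberg's interpolation argument [18] gives $O((p+K)^{(s-2)/s^2})$. Lewis's ellipsoid [12, 6], combined with Nesterov's semidefinite relaxation [14], gives $O(K^{1/2-1/s})$. Guth, Maldague and Urschel [8] and Hopkins and Tiegel [10] recently improved the approximation of the $\ell_2\to\ell_s$ norm. Their extensions to $\ell_s\to\ell_s$ cost an additional factor $K^{1/2-1/s}$, so they do not beat Lewis's bound here.

In this paper we obtain the factor $O(K^{\alpha(s)})$, for any number of predictors, where

$$
\alpha(s)=\begin{cases}(s-2)/s^2,& 2<s\le4,\\[2pt] (s-2)/(4s),& s\ge 4.\end{cases}
$$

To our knowledge, this is the first factor independent of $p$ whose exponent is below Lewis's. For $s\le4$ it removes $p$ from Steinberg's bound, and for $s\ge4$ it halves Lewis's exponent. It is polynomially smaller than both earlier factors whenever $p\ge K^{c}$ with $c>\max\{1,s/4\}$.

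**Table 1.** Exponent of $K$ in the approximation factor, for unrestricted $p$.

| | $r=3/2$ | $r=4/3$ | $r=6/5$ |
|---|---|---|---|
| MLR-SR and MLR-1S [3] | $\ge1/2$ | $\ge1/2$ | $\ge1/2$ |
| Lewis and Nesterov [12, 14] | $1/6$ | $1/4$ | $1/3$ |
| **Theorem 2.1** | $\mathbf{1/9}$ | $\mathbf{1/8}$ | $\mathbf{1/6}$ |
| Oracle lower bound (Theorem 3.2) | $1/9$ | $1/8$ | $1/9$ |

We replace Lewis's single ellipsoid by an intersection of polynomially many. The closest earlier work is [10], which reaches the exponent $(s-2)/(4s)$ for the $\ell_2\to\ell_s$ norm with $s$ even. From it we take the idea of reweighting the rows of a matrix by their inner products with one chosen row. The arguments in [8, 10] also use rows as test vectors, which relies on the domain being a Euclidean ball. We avoid this by choosing a new inner product at each step of a recursion. Our ellipsoids therefore do not depend on the domain, and hence do not depend on the loss.

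Section 2 presents the relaxation and the geometric theorem behind it. Section 3 gives lower bounds, and Section 4 concludes. The proofs are in the Supplementary.

**Notational convention.** A prime denotes transposition, $\|\cdot\|_F$ is the Frobenius norm, and $Q\succeq0$ means that $Q$ is symmetric positive semidefinite. Products and powers of vectors are taken entrywise. Throughout, $r\in(1,2)$ is fixed, $s=r/(r-1)>2$, and $m=p+K$. Running time counts oracle calls and real arithmetic operations, including powers. The degree of a polynomial running time may depend on $r$.

## 2 Formulations

We first state the result for MLR and then describe its geometric content.

### 2.1 Multivariate Linear Regression

Let $\hat{\mathbb P}_N$ be the empirical distribution of the observations $z_i=(x_i,y_i)\in\mathbb R^p\times\mathbb R^K$, $i=1,\dots,N$. Let $l:\mathbb R^K\to[0,\infty)$ be convex and $L$-Lipschitz for $\|\cdot\|_r$. Write $W_1$ for the order-1 Wasserstein distance on $\mathbb R^m$ induced by $\|\cdot\|_r$. For $\epsilon>0$, the DRO problem is

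$$
J^*_\epsilon=\inf_B J_\epsilon(B),\qquad J_\epsilon(B)=\sup_{W_1(\mathbb Q,\hat{\mathbb P}_N)\le\epsilon}\mathbb E^{\mathbb Q}\big[l(y-B'x)\big]. \tag{1}
$$

Define

$$
\bar l(B)=\frac1N\sum_{i=1}^N l(y_i-B'x_i),\qquad A_B=\begin{pmatrix}-B\\ I_K\end{pmatrix}\in\mathbb R^{m\times K}.
$$

MLR-SR and MLR-1S minimize $\bar l(B)$ plus $\epsilon L$ times, respectively,

$$
\Big(\sum_{k=1}^K\|\text{column }k\text{ of }A_B\|_s^r\Big)^{1/r}
\quad\text{and}\quad
\Big(\sum_{j=1}^m\|\text{row }j\text{ of }A_B\|_1^s\Big)^{1/s}. \tag{2}
$$

The *slope set* $\mathcal U$ of $l$ is the closure of the domain of its convex conjugate. It is a compact convex subset of $\{u:\|u\|_s\le L\}$. The exact reformulation of [13, Theorem 6.3] reads

$$
J_\epsilon(B)=\bar l(B)+\epsilon R(B),\qquad R(B)=\max_{u\in\mathcal U}\|A_Bu\|_s. \tag{3}
$$

We assume that quadratic forms can be approximately maximized over $\mathcal U$. Oracles of this kind appear, for example, in [15].

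**Assumption A.** Values and subgradients of $l$ can be computed. In addition, for a known $\kappa\ge1$, an oracle maps each $Q\succeq0$ to some $X\succeq0$ such that

1. $\operatorname{tr}(PX)\le\max_{u\in\mathcal U}u'Pu$ for every $P\succeq0$;
2. $\max_{u\in\mathcal U}u'Qu\le\kappa^2\operatorname{tr}(QX)$.

For instance, $X=uu'$ qualifies when $u\in\mathcal U$ is an approximate maximizer. Supplementary A implements the oracle in polynomial time for two families of losses.

- *Radial losses* $l(v)=\varphi(\|v\|_t)$, with $1\le t\le2$ and $\varphi$ convex, nondecreasing and Lipschitz, have $\kappa=1.3$. This includes $l=\|\cdot\|_r$.
- *Separable losses* $l(v)=\sum_k\varphi_k(v_k)$, such as sums of Huber or quantile losses, have $\kappa=2.6$.

In both cases the asymptotic slopes of the scalar functions are taken as known.

**Theorem 2.1.** *Suppose Assumption A holds, and let*

$$
\rho=\kappa\min\big\{(4K)^{\alpha(s)},\ (p+K)^{(s-2)/s^2}\big\}.
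$$

*(a) For any $B$, one can compute in deterministic polynomial time a number $\hat R(B)$ with $R(B)\le\hat R(B)\le\rho R(B)$.*

*(b) Given $\Delta,\delta>0$, one can deterministically compute a matrix $\hat B$ and a number $\hat J$ such that, for every $B$ with $\|B\|_F\le\Delta$,*

$$
J_\epsilon(\hat B)\ \le\ \hat J\ \le\ J_{\rho\epsilon}(B)+\delta\ \le\ \rho J_\epsilon(B)+\delta .
$$

*The time is polynomial in $N,p,K$ and $\log(2+\Delta\Gamma/\delta)$, where $\Gamma=L\sqrt K\,(\max_i\|x_i\|_2+\rho\epsilon)$.*

*(c) For $l=\|\cdot\|_r$, explicit choices of $\Delta$ and $\delta$ give*

$$
J^*_\epsilon\le J_\epsilon(\hat B)\le\hat J\le 2K^{\alpha(s)}J^*_\epsilon .
$$

Like the optimal values of MLR-SR and MLR-1S, the number $\hat J$ is a certified upper bound on the worst-case loss of the estimator. Part (b) adds that it is, up to $\delta$, no more conservative than exact DRO over the same coefficients with radius $\rho\epsilon$. The estimator is computed by a cutting-plane method rather than from a closed-form penalty.

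Part (a) is also useful for nonconvex losses. Every $L$-Lipschitz loss satisfies $J_\epsilon(B)\le\bar l(B)+\epsilon L\max_{\|u\|_s\le1}\|A_Bu\|_s$, with equality for $l=L\|\cdot\|_r$. Part (a) approximates this penalty within a factor $2K^{\alpha(s)}$.

### 2.2 A Geometric Perspective on the Formulation

For $A\in\mathbb R^{m\times K}$, define

$$
\mathcal W=\{w\in\mathbb R^m_+:\|w\|_{s/(s-2)}\le1\},\qquad Q_w=A'\operatorname{diag}(w)A .
$$

By Hölder duality, $\|Au\|_s^2=\max_{w\in\mathcal W}u'Q_wu$. Lewis's theorem provides one weight vector $w$ for which $(u'Q_wu)^{1/2}$ is within a factor $K^{1/2-1/s}$ of $\|Au\|_s$ for all $u$. A short list of weight vectors does polynomially better.

**Theorem 2.2.** *Let $A\in\mathbb R^{m\times K}$ have rank $K$. One can compute in deterministic polynomial time a set $\mathcal L\subset\mathcal W$ of at most $1+(m+1)^{\lceil s/2\rceil-1}$ vectors such that*

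$$
\max_{w\in\mathcal L}\,(u'Q_wu)^{1/2}\ \le\ \|Au\|_s\ \le\ (4K)^{\alpha(s)}\max_{w\in\mathcal L}\,(u'Q_wu)^{1/2}
\qquad\text{for all }u\in\mathbb R^K .
$$

Maximizing $\|Au\|_s$ over any set thus reduces to polynomially many quadratic problems over the same set. Together with Nesterov's theorem, this approximates the $\ell_t\to\ell_s$ norm of a matrix with $K$ columns within $O(K^{\alpha(s)})$, for every $t\in[2,\infty]$.

## 3 Performance Limits

We first show that the relaxations in (2) do not achieve the guarantee of Theorem 2.1.

**Theorem 3.1.** *Let $l=\|\cdot\|_r$. For every $K$ and $\epsilon>0$, there is a dataset on which the optimal values of MLR-SR and MLR-1S are both at least $\frac{\sqrt K}{2\sqrt s}J^*_\epsilon$.*

The next result applies to every method that accesses the loss through Assumption A, even with an exact oracle and unlimited computation.

**Theorem 3.2.** *Let $K^{1-2/s}\ge40$. Consider a randomized algorithm that accesses $l$ through at most $T\ge1$ calls of the kinds in Assumption A, with $\kappa=1$. Suppose that for every dataset, every $K$-Lipschitz norm $l$, and every valid oracle, it returns a number in $[J_\epsilon^*,\rho J_\epsilon^*]$ with probability at least $2/3$. Then*

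$$
\rho\ \ge\ \frac{K^{(s-2)/s^2}}{8\sqrt{\log(40T)}} .
$$

**Remark:** When $4/3\le r<2$ and $T$ is polynomial in $K$, Theorems 2.1 and 3.2 match up to a factor $O(\sqrt{\log K})$. The lower bound concerns computing the optimal value over the whole class of losses. It does not exclude a better algorithm tailored to one loss.

## 4 Conclusions

For every $1<r<2$, Wasserstein robust MLR under Assumption A admits a polynomial-time relaxation with factor $O(\kappa K^{\alpha(s)})$, whatever the number of predictors. The exponent is below the Lewis exponent throughout this range, and it is optimal in the oracle model for $r\ge4/3$. For $r<4/3$, a gap remains between $(s-2)/s^2$ and $(s-2)/(4s)$. For $r>2$ and the $\ell_r$ loss, Steinberg's factor $O(K^{(r-2)/r^2})$ is already independent of $p$, and we do not improve it.

## Supplementary

### A. The exact penalty and the oracle

We recall why (3) holds. By [16, Theorems 8.5 and 13.3], for all $v_0,v$,

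$$
l(v_0+v)-l(v_0)\le\max_{u\in\mathcal U}u'v=\lim_{\tau\to\infty}\frac{l(v_0+\tau v)-l(v_0)}{\tau}.
$$

Hence $z\mapsto l(A_B'z)$ is $R(B)$-Lipschitz for $\|\cdot\|_r$, which gives "$\le$" in (3). For the converse, choose $z$ with $\|z\|_r=1$ and $\max_{u\in\mathcal U}u'A_B'z=R(B)$. Move mass $\epsilon/\tau$ from $z_1$ to $z_1+\tau z$, and let $\tau\to\infty$.

Nesterov's theorem [14] states that, for $q\in[2,\infty]$ and $P\succeq0$,

$$
\tfrac2\pi\,\mathrm{SDP}(P)\le\max_{\|u\|_q\le1}u'Pu\le\mathrm{SDP}(P),
$$

where $\mathrm{SDP}(P)=\max\{\operatorname{tr}(PY):Y\succeq0,\ \|\operatorname{diag}Y\|_{q/2}\le1\}$.

For a radial loss, $\mathcal U$ is the $\ell_q$ ball of radius $c=\lim_{\tau\to\infty}\varphi(\tau)/\tau$, where $1/q+1/t=1$. Given $Q$, convex programming finds in polynomial time a feasible $Y$ with $\operatorname{tr}(QY)\ge0.95\,\mathrm{SDP}(Q)$. Return $X=(2/\pi)c^2Y$. Condition 1 follows from Nesterov's lower bound. Condition 2 holds with $\kappa=1.3$, because $1.3^2\cdot0.95\cdot2/\pi>1$.

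For a separable loss, $\mathcal U$ is a box, and it contains $0$ because $l\ge0$. The smallest origin-symmetric box $\mathcal C\supset\mathcal U$ satisfies $\mathcal C\subset\mathcal U-\mathcal U$. Therefore $\max_{\mathcal C}u'Pu\le4\max_{\mathcal U}u'Pu$ for $P\succeq0$. The case $q=\infty$ gives an oracle for $\mathcal C$ after rescaling coordinates. Dividing its output by $4$ gives an oracle for $\mathcal U$ with $\kappa=2.6$.

### B. Proof of Theorem 2.2

The left inequality is Hölder's inequality. For the right one, discard any zero rows of $A$ and denote the rows by $a_1',\dots,a_m'$. We begin with an approximate form of Lewis's theorem. It is known, and we include a proof by determinant ascent in the style of [11].

**Lemma B.1.** *One can compute in polynomial time a vector $w^0\in\mathcal W$ such that $Q_{w^0}$ is invertible and*

$$
\Big(\sum_j(a_j'Q_{w^0}^{-1}a_j)^{s/2}\Big)^{2/s}\le2K.
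$$

*Proof.* Start from $w=m^{-(1-2/s)}\mathbf 1\in\mathcal W$. Given $w$, put $g_j=a_j'Q_w^{-1}a_j$, and stop if $\|g\|_{s/2}\le2K$.

Otherwise, the vector $\bar w=(g/\|g\|_{s/2})^{s/2-1}$ lies in $\mathcal W$ and satisfies $\operatorname{tr}(Q_w^{-1}Q_{\bar w})=\bar w'g>2K$. Replace $w$ by $(2Kw+\bar w)/(2K+1)\in\mathcal W$. Since $\det(I+P)\ge1+\operatorname{tr}P$ for $P\succeq0$, this multiplies $\det Q_w$ by at least

$$
\Big(1+\frac1{2K}\Big)^{-K}\Big(1+\frac{\bar w'g}{2K}\Big)\ge2e^{-1/2}>1.2 .
$$

The determinant starts above $m^{-K}\det(A'A)$. It never exceeds $\det(A'A)$, because vectors in $\mathcal W$ have entries at most $1$. So there are $O(1+K\log m)$ iterations. ∎

Replace $a_j$ by $Q_{w^0}^{-1/2}a_j$ and $u$ by $Q_{w^0}^{1/2}u$. This leaves $Au$ unchanged and makes $Q_{w^0}=I$. From now on, write

$$
f=Au,\qquad \lambda_j=\|a_j\|_2>0,\qquad \Lambda=\|\lambda\|_s\le\sqrt{2K}.
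$$

Say that $u$ *passes* $w$ if $\sum_jw_jf_j^2\le1$. In particular, passing $w^0$ means $\|u\|_2\le1$. By homogeneity, it suffices to construct a list containing $w^0$ such that every $u$ passing the whole list has $\|f\|_s\le(4K)^{\alpha(s)}$.

The next lemma trades the unknown factor $f_j^2$ for one of $m$ explicit vectors, each having a small second moment under a prescribed weight.

**Lemma B.2.** *For $w\in\mathcal W$, put $M=2(I+Q_w)^{-1}$, and define $b^1,\dots,b^m\in\mathbb R_+^m$ by $b^i_j=|a_j'Ma_i|/\lambda_i$.*

*(a) For every $i$, we have $\sum_jw_j(b^i_j)^2\le1$, and $b^i_j\le2\lambda_j$ for all $j$.*

*(b) If $u$ passes $w^0$ and $w$, then for every $c\in\mathbb R^m_+$, which may depend on $u$,*

$$
\sum_jc_jf_j^2\le\max_i\sum_jc_j\lambda_jb^i_j .
$$

*Proof.* (a) The sum equals $a_i'MQ_wMa_i/\lambda_i^2$. The eigenvalues of $MQ_wM$ have the form $4\sigma/(1+\sigma)^2$ with $\sigma\ge0$, so they are at most $1$. The second claim holds because $M$ has spectral norm at most $2$.

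(b) Put $C=\operatorname{diag}(c)$ and $D=\operatorname{diag}(\lambda)$. We have $u'M^{-1}u=\frac12(\|u\|_2^2+u'Q_wu)\le1$. Hence $\sum_jc_jf_j^2$ is at most the largest eigenvalue of $M^{1/2}A'CAM^{1/2}$.

That matrix has the same nonzero eigenvalues as $D^{-1}AMA'CD$, whose $(i,j)$ entry has absolute value $c_j\lambda_jb^i_j$. The spectral radius of a matrix is at most its largest absolute row sum. ∎

**The case $2<s<4$.** Let $t=s/(s-2)>2$ and $w=(\lambda/\Lambda)^{s-2}\in\mathcal W$. Take the vectors $b^i$ that Lemma B.2 associates with $w$, and put $h^i=\lambda^{s-3}b^i$. These vectors are nonzero because $b^i_i>0$. The list consists of $w^0$, $w$, and the $m$ vectors $h^i/\|h^i\|_t$.

By Lemma B.2(a),

$$
\|h^i\|_t^t=\sum_j\lambda_j^s\Big(\frac{b^i_j}{\lambda_j}\Big)^t\le2^{t-2}\sum_j\lambda_j^{s-2}(b^i_j)^2\le2^{t-2}\Lambda^{s-2}.
$$

Since $(t-2)/t=(4-s)/s\le2/s$, it follows that $\|h^i\|_t\le2^{2/s}\Lambda^{(s-2)^2/s}$.

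Suppose $u$ passes the list. Passing $w$ gives $\sum_j\lambda_j^{s-2}f_j^2\le\Lambda^{s-2}$. Lemma B.2(b), with $c_j=\lambda_j^{s-4}f_j^2$, gives

$$
\sum_j\lambda_j^{s-4}f_j^4\le\max_i\sum_jh^i_jf_j^2\le2^{2/s}\Lambda^{(s-2)^2/s}.
$$

Hölder's inequality now yields

$$
\|f\|_s^s\le\Big(\sum_j\lambda_j^{s-2}f_j^2\Big)^{2-s/2}\Big(\sum_j\lambda_j^{s-4}f_j^4\Big)^{s/2-1}\le(2\Lambda^2)^{(s-2)/s}\le(4K)^{(s-2)/s}.
$$

Taking $s$-th roots proves this case.

**The case $s\ge4$.** Here we apply Lemma B.2 recursively. For $0\le\theta\le s/2-1$ and $h\in\mathbb R_+^m$, define

$$
S_\theta(h)=\sum_jh_j\lambda_j^{-\theta}|f_j|^{2+2\theta},\qquad \frac1{t_\theta}=1-\frac{2+\theta}{s}.
$$

**Lemma B.3.** *For each such $\theta$ and $h$, one can compute a set $\mathcal L(\theta,h)\subset\mathcal W$, independent of $u$ and of size at most $(m+1)^{\lceil\theta\rceil}$, with the following property. If $u$ passes $w^0$ and all of $\mathcal L(\theta,h)$, then $S_\theta(h)\le\|h\|_{t_\theta}$.*

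*Proof.* For $h=0$, take the empty list. Otherwise, normalize so that $\|h\|_{t_\theta}=1$. Then $\mu=h^{t_\theta}$ is a probability vector, and $w=\mu^{1-2/s}$ lies in $\mathcal W$.

*Step 1: $\theta=0$.* Here $w=h$, so the list $\{w\}$ works.

*Step 2: from $\theta-1$ to $\theta$, for $1\le\theta\le s/2-1$.* Take the vectors $b^i$ associated with $w$, and set

$$
\mathcal L(\theta,h)=\{w\}\cup\bigcup_{i=1}^m\mathcal L(\theta-1,hb^i).
$$

Its size is at most $1+m(m+1)^{\lceil\theta\rceil-1}\le(m+1)^{\lceil\theta\rceil}$. Apply Lemma B.2(b) with $c_j=h_j\lambda_j^{-\theta}|f_j|^{2\theta}$, and then the statement for $\theta-1$. With $t=t_{\theta-1}$, this gives

$$
S_\theta(h)\le\max_iS_{\theta-1}(hb^i)\le\max_i\|hb^i\|_{t}.
$$

The condition $\theta\le s/2-1$ says exactly that $t\le2$. Also, $h=\mu^{1/t-1/s}$. By monotonicity of moments under $\mu$ and Lemma B.2(a),

$$
\|hb^i\|_t=\Big(\sum_{j:\,\mu_j>0}\mu_j\big(\mu_j^{-1/s}b^i_j\big)^t\Big)^{1/t}\le\Big(\sum_j\mu_j^{1-2/s}(b^i_j)^2\Big)^{1/2}\le1 .
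$$

*Step 3: $0<\theta<1$.* Since $s\ge4$, Steps 1 and 2 prove the statement for $\theta=1$. Take $\mathcal L(\theta,h)=\mathcal L(1,\mu^{1/t_1})$, which by construction contains $w=\mu^{1/t_0}$. Because $1/t_\theta=(1-\theta)/t_0+\theta/t_1$, Hölder's inequality gives

$$
S_\theta(h)\le S_0(\mu^{1/t_0})^{1-\theta}\,S_1(\mu^{1/t_1})^{\theta}\le1 .
$$

The statement now holds for all $\theta\in[0,1]$. Repeating Step 2 extends it to $[0,s/2-1]$. ∎

Finally, take $\theta=s/2-1$, $h=\lambda^\theta$ and $\mathcal L=\{w^0\}\cup\mathcal L(\theta,h)$. Then $S_\theta(h)=\|f\|_s^s$ and $t_\theta=s/\theta$. Every $u$ passing $\mathcal L$ therefore satisfies

$$
\|f\|_s^s\le\|\lambda^\theta\|_{s/\theta}=\Lambda^\theta\le(2K)^{(s-2)/4}.
$$

The recursion has depth $\lceil s/2\rceil-1$. Each node has at most $m$ children and needs at most one matrix inversion, so the running time is polynomial. This proves Theorem 2.2. ∎

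### C. Proof of Theorem 2.1

**Part (a).** The matrix $A=A_B$ has rank $K$, so Theorem 2.2 applies. Add to its list the $m$ unit vectors and $m^{-(1-2/s)}\mathbf 1$. If $u$ passes these additional weights, then

$$
\|f\|_s^s\le\|f\|_\infty^{s-2}\|f\|_2^2\le m^{1-2/s},
$$

which is Steinberg's argument [18]. The enlarged list $\mathcal L$ therefore satisfies

$$
\|A_Bu\|_s\le\frac\rho\kappa\max_{w\in\mathcal L}(u'Q_wu)^{1/2}\qquad\text{for all }u. \tag{4}
$$

For each $w\in\mathcal L$, call the oracle on $Q_w$ to obtain $X_w$. Keep the pair $(w,X_w)$ with the largest $\operatorname{tr}(Q_wX_w)$, and define

$$
G_B(C)=\big\|\operatorname{diag}(w)^{1/2}A_CX_w^{1/2}\big\|_F,\qquad C\in\mathbb R^{p\times K}.
$$

This function is convex in $C$. Condition 1 with $P=A_C'\operatorname{diag}(w)A_C$, followed by Hölder's inequality, gives the first inequality below. Condition 2 and (4) give the second:

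$$
G_B(C)\le R(C)\ \text{ for all }C,\qquad R(B)\le\rho\,G_B(B). \tag{5}
$$

Set $\hat R(B)=\rho\,G_B(B)$.

**Part (b).** We run the ellipsoid method with approximate cuts, a standard device that goes back to [7]. Put $F_B(C)=\bar l(C)+\epsilon\rho\,G_B(C)$. This function is convex, and (3) and (5) give

$$
F_B(C)\le J_{\rho\epsilon}(C)\ \text{ for all }C,\qquad J_\epsilon(B)\le F_B(B). \tag{6}
$$

The function $J_{\rho\epsilon}$ is $\Gamma$-Lipschitz for $\|\cdot\|_F$. Indeed, for $E\in\mathbb R^{p\times K}$ and $u\in\mathcal U$,

$$
\|E'x\|_r\le\sqrt K\,\|E\|_F\|x\|_2,\qquad \|Eu\|_s\le\|E\|_F\|u\|_2\le L\sqrt K\,\|E\|_F .
$$

Let $n=pK$ and $\eta=\delta/(\delta+2\Delta\Gamma)$. Start from the ball $\mathcal B=\{B:\|B\|_F\le\Delta\}$, and treat each center $B_k$ as follows.

- If $B_k\notin\mathcal B$, cut with a halfspace through $B_k$ that contains $\mathcal B$.
- If $B_k\in\mathcal B$, record $F_{B_k}(B_k)$. Compute a subgradient $g_k$ of $F_{B_k}$ at $B_k$, and keep the halfspace $\{C:\langle g_k,C-B_k\rangle\le0\}$.

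If some $g_k=0$, then $B_k$ minimizes $F_{B_k}$, and (6) shows that $\hat B=B_k$ and $\hat J=F_{B_k}(B_k)$ work. Otherwise, stop once the ellipsoid has volume below $\eta^n\operatorname{vol}\mathcal B$. This takes $O(1+n^2\log(1/\eta))$ steps. Output the smallest recorded value $\hat J$ and its center $\hat B$. By (6), $J_\epsilon(\hat B)\le\hat J$.

Fix $B\in\mathcal B$. The set $(1-\eta)B+\eta\mathcal B$ lies in $\mathcal B$ and has volume $\eta^n\operatorname{vol}\mathcal B$. So one of its points $C$ was cut off, necessarily at a center $B_k\in\mathcal B$. Then

$$
\hat J\le F_{B_k}(B_k)\le F_{B_k}(C)\le J_{\rho\epsilon}(C)\le J_{\rho\epsilon}(B)+2\eta\Delta\Gamma\le J_{\rho\epsilon}(B)+\delta .
$$

Lastly, $J_{\rho\epsilon}\le\rho J_\epsilon$, because $\bar l\ge0$ and $\rho\ge1$.

**Part (c).** Here $\mathcal U$ is the unit $\ell_s$ ball, so $R(B)\ge\max\{1,\max_{j,k}|B_{jk}|\}$ and $R(0)=1$. It follows that $J^*_\epsilon\ge\epsilon$, and that (1) has a minimizer of Frobenius norm at most $\Delta=\sqrt{pK}\,(1+\bar l(0)/\epsilon)$.

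Since $\alpha(s)<1/4$, we have $\rho\le1.3\sqrt2\,K^{\alpha(s)}<1.9K^{\alpha(s)}$. Apply part (b) with this $\Delta$ and $\delta=\epsilon/10$. ∎

### D. Proof of Theorem 3.1

Let $p=2^K$, and let the rows of $B^\circ$ be all the sign vectors of length $K$. Take $N=p$, $x_i=\tau e_i$ and $y_i=(B^\circ)'x_i$, where $e_i$ is the $i$-th unit vector. Then $\bar l(B)$ is $\tau$ times a fixed norm of $B-B^\circ$.

Both penalties in (2) are Lipschitz in $B$, so $B^\circ$ minimizes both relaxations when $\tau$ is large. Their optimal values are then at least $\epsilon K^{1/r}p^{1/s}$ and $\epsilon Kp^{1/s}$, respectively.

Khintchine's inequality gives $\|B^\circ u\|_s\le\sqrt s\,p^{1/s}\|u\|_2$. Moreover, $\|u\|_2\le K^{1/r-1/2}\|u\|_s$. Therefore

$$
J^*_\epsilon\le\epsilon R(B^\circ)\le\epsilon\big(1+\sqrt s\,p^{1/s}K^{1/r-1/2}\big)\le2\epsilon\sqrt s\,p^{1/s}K^{1/r-1/2}.
$$

Dividing proves the claim. ∎

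### E. Proof of Theorem 3.2

We hide a random spike in the slope set, as in the oracle lower bounds for radii of convex bodies [2]. Let $\xi\in\{0,\pm1\}^K$ have independent symmetric coordinates, each nonzero with probability $K^{-2/s}$. Then $\|\xi\|_s^s$ is binomial with mean $K^{1-2/s}\ge40$. By Chebyshev's inequality, with probability at least $0.9$,

$$
\|\xi\|_s\ge2^{-1/s}K^{(s-2)/s^2}. \tag{7}
$$

Put $\gamma=5\sqrt{\log(40T)}$. We claim that every fixed $Q\succeq0$ satisfies

$$
\mathbb P\Big(\xi'Q\xi>\gamma^2\max_{\|u\|_s\le1}u'Qu\Big)\le\frac1{10T}. \tag{8}
$$

We may assume that the maximum equals $1$. Averaging $u'Qu$ over $u\in\{\pm K^{-1/s}\}^K$ gives $\operatorname{tr}Q\le K^{2/s}$, so $\mathbb E\,\xi'Q\xi\le1$. Hence $\phi(\xi)=(\xi'Q\xi)^{1/2}$ has median at most $\sqrt2$. The function $\phi$ is convex. It is $1$-Lipschitz for $\|\cdot\|_2$, because the unit $\ell_2$ ball lies inside the unit $\ell_s$ ball.

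Talagrand's inequality [19, Theorem 6.6] states that a convex $1$-Lipschitz function of independent $[-1,1]$-valued variables deviates from its median by at least $a$ with probability at most $4e^{-a^2/16}$. Taking $a=4\sqrt{\log(40T)}$ proves (8), since $\sqrt2+a\le\gamma$.

Now take $p=1$ and the single observation $z_1=0$. Consider the two $K$-Lipschitz norms

$$
l_0(v)=\|v\|_r,\qquad l_\xi(v)=\max\{\|v\|_r,\ |\xi'v|/\gamma\}.
$$

The slope set of $l_0$ is the unit $\ell_s$ ball. That of $l_\xi$ is the convex hull of this ball and $\pm\xi/\gamma$. By (3), $B=0$ is optimal in both cases. Thus $J_\epsilon^*=\epsilon$ for $l_0$, while $J^*_\epsilon\ge\epsilon\|\xi\|_s/\gamma$ for $l_\xi$.

Fix a deterministic oracle for $l_0$. Let the oracle for $l_\xi$ give the same answer whenever that answer is valid. For a quadratic query $Q$, it is valid outside the event in (8). For a value or subgradient query at $v$, apply (8) with $Q=vv'$. Outside that event, $l_\xi(v)=l_0(v)$. Since $l_\xi\ge l_0$ everywhere, each subgradient of $l_0$ at $v$ is then also a subgradient of $l_\xi$.

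Run the algorithm on both losses with the same random bits. The queries in the run on $l_0$ are independent of $\xi$. By (8) and a union bound, the two runs coincide with probability at least $0.9$.

Since $\frac13+\frac13+\frac1{10}+\frac1{10}<1$, with positive probability both runs succeed, they coincide, and (7) holds. Their common output is then at least $\epsilon\|\xi\|_s/\gamma$ and at most $\rho\epsilon$. Hence

$$
\rho\ge\frac{2^{-1/s}K^{(s-2)/s^2}}{5\sqrt{\log(40T)}}\ge\frac{K^{(s-2)/s^2}}{8\sqrt{\log(40T)}}. \qquad ∎
$$
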